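# Almost all maximal ancestral graphs have three layers and are determined by their independence models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an asymptotic formula for the number of independence models on $n$ labelled variables that arise from DAGs under marginalizing and conditioning. The number is $2^{cn^2+O(n)}$, where $c=\frac12+\frac{g^2}{4g+1}=0.60245\ldots$ and $g=\log_2(3/2)$. All but an exponentially small fraction of these models are represented by exactly one maximal ancestral graph, and this graph has three layers of a simple explicit form.

## 1 Introduction

The subject of this note is the class of independence models obtained from DAGs by marginalizing over latent variables and conditioning on selection variables. These are the patterns of independence for which a DAG offers a generating process. They are also the hypotheses among which the FCI algorithm chooses (Spirtes et al., 1995). Richardson and Spirtes (2002) showed that they are exactly the models of maximal ancestral graphs (MAGs), and Richardson (2001) determined which chain graph models belong to the class. We ask how large the class is, what its members look like, and how much they reveal about the generating DAG.

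We answer these questions as $n\to\infty$, counting each model on $n$ labelled variables once. Theorem 4.10 gives the number of models, and the number of MAGs, with exponentially small relative error. Almost every MAG has three layers, holding about 17.5%, 65% and 17.5% of the vertices, and is Markov equivalent to no other MAG. Thus almost every model determines all ancestor relations among the observed variables, however many latent and selection variables are allowed. We also find the rates at which chain graph models, and models that require selection, become rare.

The corresponding questions for DAGs have different answers. There are $2^{n^2/2+O(n\log n)}$ DAGs (for exact counts see Robinson, 1973). The ratio of equivalence classes to DAGs converges to a positive constant (Schmid and Sly, 2022), which computations put near $0.27$ (Gillispie and Perlman, 2001). For uniformly random acyclic directed mixed graphs the expected class size is at least exponential (Jahn et al., 2025). For MAGs we know of no earlier determination even of the constant $c$.

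The argument has two parts. Section 3 counts the three-layered graphs and shows that almost all are alone in their equivalence classes. Section 4 shows that the remaining MAGs are negligible. Its outline is familiar in combinatorics: counting by regularity goes back to Erdős et al. (1986), and the concluding induction follows the treatment of partial orders by Kleitman and Rothschild (1975). General reductions of counting problems to extremal problems are given by Terry (2018) and Falgas-Ravry et al. (2019). The main new step is the solution, in Lemma 4.3, of the extremal problem that maximality imposes.

## 2 Basic concepts and definitions

We follow the terminology of Richardson and Spirtes (2002). In a *mixed graph* each pair of vertices has one *type*: no edge (written $0$), a directed edge in one of the two directions, a bidirected edge, or an undirected edge. The graph is *ancestral* if it has no directed cycle, no bidirected edge joins a vertex to one of its ancestors, and no arrowhead meets an endpoint of an undirected edge.

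A path $\langle u,z_1,\dots,z_r,v\rangle$ is *inducing* if every $z_i$ is a collider on the path and an ancestor of $u$ or $v$. In an ancestral graph $z_1$ cannot be an ancestor of $u$, so it is an ancestor of $v$. Likewise $z_r$ is an ancestor of $u$, and so $r\ne1$.

Write $\mathfrak I(\mathcal G)$ for the independence model given by m-separation in $\mathcal G$. Write $\mathfrak I(\mathcal D)[^S_L$ for the model of a DAG $\mathcal D$ after marginalizing over $L$ and conditioning on $S$. We use three known facts. The first two are from Richardson and Spirtes (2002, Sections 4 and 6); for the third see Ali et al. (2009).

**(M1)** An ancestral graph is maximal if and only if no inducing path joins two non-adjacent vertices.

**(M2)** The models $\mathfrak I(\mathcal D)[^S_L$ on a set $V$ are exactly the models of MAGs on $V$. In the MAG associated with $(\mathcal D,S,L)$, an edge between $u$ and $v$ has an arrowhead at $v$ if and only if $v\notin\mathrm{an}_{\mathcal D}(\{u\}\cup S)$. The model of a MAG without undirected edges can be obtained with $S=\emptyset$.

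**(M3)** Markov equivalent MAGs have the same adjacencies and the same unshielded colliders.

By (M1), induced subgraphs of MAGs are MAGs. Moreover, no MAG contains any of the following configurations on distinct vertices:

- **(F1)** $x\to y\to z$ and $x\leftrightarrow z$;
- **(F2)** $w\to x\to y\to z$ and $w\leftrightarrow z$;
- **(F3)** $y\leftrightarrow x\leftrightarrow x'\leftrightarrow y'$, $x\to y'$ and $x'\to y$, with $y,y'$ non-adjacent;
- **(F4)** $x-y\leftrightarrow z$.

A *layering* is an ordered partition $(V_1,V_2,V_3)$ of the vertex set, with empty parts allowed. The table lists the types *permitted* between two layers. Directed edges point from the row to the column.

| | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|
| $V_1$ | $0$ | $0,\ \to,\ \leftrightarrow$ | $0,\ \to$ |
| $V_2$ | | $0,\ \leftrightarrow$ | $0,\ \to,\ \leftrightarrow$ |
| $V_3$ | | | $\leftrightarrow$ |

A graph is *three-layered* if, for some layering, every pair has a permitted type. The number of pairs consisting of a layering of $\{1,\dots,n\}$ and a graph three-layered with respect to it is

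$$T_n=\sum_{n_1+n_2+n_3=n}\frac{n!}{n_1!\,n_2!\,n_3!}\;3^{\,n_2(n_1+n_3)}\;2^{\binom{n_2}{2}+n_1n_3}.$$

Let $M_n$ be the number of MAGs on $\{1,\dots,n\}$, and $I_n$ the number of independence models that they represent.

Logarithms are to base 2. Put

$$g=\log\tfrac32,\qquad \rho=\frac{2g}{4g+1}=0.35029\ldots,\qquad \lambda=g\rho=0.20490\ldots,\qquad c=\frac{1+\lambda}{2},$$

and $x^*=(\rho/2,\,1-\rho,\,\rho/2)$. A layering of $n$ vertices is *$\varepsilon$-balanced* if $\big||V_i|-x_i^*n\big|\le\varepsilon n$ for each $i$. The definition of $\rho$ is equivalent to

$$\rho/(2g)=1-2\rho.\tag{1}$$

If $r_{ij}$ is the number of types permitted between $V_i$ and $V_j$, then (1) gives

$$\sum_j x_j^*\log r_{ij}=2c\qquad(i=1,2,3).\tag{2}$$

We write $o_\gamma(1)$ for a quantity that is arbitrarily small once $\gamma$ is small enough and $n$ is large enough in terms of $\gamma$. There are $2^{o_\gamma(1)N}$ ways to choose $O(\gamma N)$ of $N\ge n$ objects and give each one of a bounded number of labels.

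## 3 Enumeration and Markov equivalence of three-layered graphs

**Lemma 3.1** *Every three-layered graph is a MAG.*

**Proof:** Directed edges increase the layer. A directed path with two edges therefore runs from $V_1$ to $V_3$, and there are no bidirected edges between these layers. So the graph is ancestral.

Suppose that $\langle u,z_1,\dots,z_r,v\rangle$ is an inducing path with $u,v$ non-adjacent, so that $r\ge2$. Each $z_i$ has a child, and hence lies in $V_1\cup V_2$. Since $z_1\leftrightarrow z_2$, one of these two is in $V_2$. It is an ancestor of an endpoint, so we may assume that $v\in V_3$. Then $u\notin V_3$, because $V_3$ is complete. As $z_r$ is an ancestor of $u$, it lies in $V_1$. But then the edge between $z_r$ and $v$ has no arrowhead at $z_r$, a contradiction. □

**Lemma 3.2** *There is a constant $c'$ such that $\log T_n=cn^2+c'n+O(\log n)$. In particular,*

$$T_n/T_{n-1}=2^{2cn+O(\log n)}.\tag{3}$$

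*For fixed $\varepsilon>0$, layerings that are not $\varepsilon$-balanced contribute a fraction $2^{-\Omega(n^2)}$ of $T_n$.*

**Proof:** Let $x_i=n_i/n$. By Stirling's formula, a term of $T_n$ has logarithm $n^2\varphi(x)+n\psi(x)+O(\log n)$, where $\psi(x)=-\sum_i x_i\log x_i-x_2/2$ and

$$\begin{aligned}\varphi(x)&=\tfrac12+gx_2(x_1+x_3)-\tfrac12(x_1^2+x_3^2)\\&=c-(g+\tfrac14)(x_1+x_3-\rho)^2-\tfrac14(x_1-x_3)^2.\end{aligned}$$

Thus $c-\varphi(x)$ is of exact order $|x-x^*|^2$. Since $\psi$ is bounded, and smooth near $x^*$, we also have $|\psi(x)-\psi(x^*)|=O(|x-x^*|)$. The largest term therefore has logarithm $cn^2+\psi(x^*)n+O(\log n)$. There are $O(n^2)$ terms, and the assertions follow. □

Call a three-layered graph *rich* with respect to its layering if the following holds. Given distinct vertices $u,v$, a layer $V_j$, and types permitted between $u$ and $V_j$ and between $v$ and $V_j$, some $z\in V_j\setminus\{u,v\}$ has both of these types.

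**Lemma 3.3** *A rich graph $\mathcal G$ is three-layered with respect to only one layering. No other mixed graph has the same adjacencies and unshielded colliders as $\mathcal G$.*

**Proof:** Every vertex of $V_2$ has a parent and a child, so it is in the middle layer of any layering that works. Every vertex of $V_1$ has a child in $V_2$, and every vertex of $V_3$ has a parent in $V_2$. This fixes their layers too.

Let $\mathcal G'$ have the same adjacencies and unshielded colliders as $\mathcal G$. For adjacent $u,v$, choose $z\in V_2\setminus\{u,v\}$ with $z\leftrightarrow v$ and $z$ not adjacent to $u$. These types are permitted whatever the layers of $u$ and $v$. If the edge between $u$ and $v$ has an arrowhead at $v$ in $\mathcal G$, then $\langle u,v,z\rangle$ is an unshielded collider. Hence every arrowhead of $\mathcal G$ is present in $\mathcal G'$.

If instead the edge has a tail at $v$ in $\mathcal G$, then $\langle u,v,z\rangle$ is a non-collider in both graphs. We have just shown that $z\leftrightarrow v$ in $\mathcal G'$, so the tail is present in $\mathcal G'$ as well. □

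**Theorem 3.4** *For fixed $\varepsilon>0$, there are $(1-O(2^{-n/50}))T_n$ graphs on $\{1,\dots,n\}$ that are rich with respect to an $\varepsilon$-balanced layering. Each is a MAG that is Markov equivalent to no other MAG.*

**Proof:** Since $\rho/2>1/6$, we may take $\varepsilon$ so small that balanced layers have at least $n/6$ vertices. Fix such a layering, and give the pairs independent, uniformly chosen permitted types. The graph fails to be rich with probability at most $27n^2(8/9)^{n/6-2}=O(2^{-n/50})$. Now apply Lemmas 3.1–3.3 and (M3). □

## 4 Enumeration of DAG models under marginalizing and conditioning

Most of this section is devoted to the matching upper bound.

**Lemma 4.1** $M_n\le(1+O(2^{-n/50}))\,T_n$.

We first solve an extremal problem, and deduce that almost every MAG is approximately three-layered. We then exclude exceptional vertices, and finally exceptional pairs.

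### 4.1 An extremal problem for templates

A *template* is a linearly ordered set of $k$ vertices in which each pair has a *palette* $\Lambda(u,v)\subseteq\{0,\to,\leftrightarrow,-\}$, possibly empty. Here $\to$ points from the earlier vertex to the later one. The template is *admissible* if:

- no palette contains $-$ together with $\to$ or $\leftrightarrow$;
- none of (F1)–(F4) can be formed by choosing types from the palettes.

Admissibility is preserved when vertices are deleted.

In an admissible template a palette has at most three elements. Call a pair *full* if it has three, so that its palette is $\{0,\to,\leftrightarrow\}$, and *thin* if it has at most one. The *weight* of the template is

$$W=g\cdot\#\{\text{full pairs}\}-\#\{\text{thin pairs}\}.$$

With this definition,

$$\sum_{u<v}\log\max(1,|\Lambda(u,v)|)=\binom k2+W.\tag{4}$$

Write $u\Rightarrow v$ if $u<v$ and the pair is full. Let $N^+(v)$ and $N^-(v)$ be the sets of out- and in-neighbours of $v$ under $\Rightarrow$, and let $N(v)$ be their union. Let $P(v)$ be the set of vertices forming a thin pair with $v$. The sizes of these four sets, divided by $k$, are denoted $d^+(v)$, $d^-(v)$, $d(v)$ and $p(v)$. Put $w(v)=g\,d(v)-p(v)$. Deleting $v$ reduces $W$ by $k\,w(v)$.

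**Lemma 4.2** *In an admissible template:*

(i) *there is no triangle of full pairs, and no path $u\Rightarrow x\Rightarrow y\Rightarrow z$ with $u\Rightarrow z$;*

(ii) *if $u,v$ have a common in-neighbour or a common out-neighbour, then $\Lambda(u,v)\subseteq\{0,\leftrightarrow\}$;*

(iii) *if distinct $x,x'$ have distinct common out-neighbours $y,y'$, then either $\Lambda(x,x')$ omits $\leftrightarrow$ or $\Lambda(y,y')$ omits $0$. In particular, one of these two pairs is thin.*

**Proof:** Part (i) follows from (F1) and (F2), part (ii) from (F1) and (F4), and part (iii) from (F3) and (ii). □

In the next two lemmas the constants implied by $O(\xi)$ are absolute.

**Lemma 4.3** *Let $\xi>0$ be sufficiently small. Suppose that an admissible template on $k\ge1/\xi$ vertices has $w(v)\ge\lambda-\xi$ for all $v$. Then:*

(a) *some vertex has $w(v)\le\lambda+O(\xi)$;*

(b) *there is an $O(\xi)$-balanced layering in which all but $O(\xi)k^2$ palettes consist of permitted types.*

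**Proof:** The hypothesis gives

$$d(v)\ge\rho+p(v)/g-2\xi\qquad\text{for all }v.\tag{5}$$

So every $v$ belongs to a full pair $\{u,v\}$, and $d(u)+d(v)\le1$ because there are no triangles. By (5) and (1),

$$p(v)\le\rho/2+3\xi\qquad\text{for all }v.\tag{6}$$

*Step 1: choice of a vertex.* Let $b$ be the first vertex with $d^+(b)\le d(b)/2+6\xi$. It exists because the last vertex has $d^+=0$. By (5), $d^-(b)\ge\rho/2-7\xi$.

Let $\{a_1,\dots,a_r\}$ be a maximal subset of $N^-(b)$ containing no thin pair. The sets $P(a_i)\cup\{a_i\}$ cover $N^-(b)$, so

$$\sum_{i=1}^r\big(p(a_i)+\xi\big)\ \ge\ d^-(b)\ \ge\ \rho/2-7\xi.\tag{7}$$

*Step 2: $r=1$.* Put $Y_i=N^+(a_i)\setminus(P(b)\cup\{b\})$. We claim that

$$N(b),\quad N(a_1),\quad Y_2,\ \dots,\ Y_r$$

are pairwise disjoint. First, $N(b)$ meets no $N(a_i)$, as there are no triangles. Second, if $y\in Y_i\cap N^+(a_j)$ with $j\ne i$, then neither $\{a_i,a_j\}$ nor $\{b,y\}$ is thin, contrary to Lemma 4.2(iii). Third, if $y\in Y_i\cap N^-(a_1)$, then $a_i\Rightarrow y\Rightarrow a_1\Rightarrow b$, contrary to Lemma 4.2(i). This proves the claim.

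Each $a_i$ precedes $b$, so $d^+(a_i)>d(a_i)/2+6\xi$. Using (5) and $2g>1$, we obtain

$$\frac{|Y_i|}{k}\ \ge\ d^+(a_i)-p(b)-\xi\ \ge\ \Big[\frac\rho2+3\xi-p(b)\Big]+\frac{p(a_i)+\xi}{2g}.$$

The bracket is non-negative by (6). Suppose that $r\ge2$. Add the sizes of the disjoint sets, keeping one copy of the bracket and applying (5) to $b$ and $a_1$. Since $g<1$, the terms in $p(b)$ have a non-negative sum. By (7) and (1),

$$\begin{aligned}1&\ge\frac{5\rho}2+\frac1{2g}\sum_{i=1}^r\big(p(a_i)+\xi\big)-O(\xi)\\&\ge\frac{5\rho}2+\frac{\rho}{4g}-O(\xi)\ =\ \frac{1+3\rho}{2}-O(\xi).\end{aligned}$$

This is impossible for small $\xi$, because $\rho>1/3$.

*Step 3: the layers.* Write $a=a_1$. By (6) and (7), both $p(a)$ and $d^-(b)$ equal $\rho/2+O(\xi)$. Then (5) and (1) give $d(a)\ge1-\rho-O(\xi)$. Also $d(b)\ge\rho-2\xi$ and $d(a)+d(b)\le1$. Hence

$$d(a)=1-\rho+O(\xi),\qquad d(b)=\rho+O(\xi),\qquad d^\pm(b)=\rho/2+O(\xi).$$

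Thus $b$ satisfies (a). Put $V_1=N^-(b)$, $V_2=N(a)$ and $V_3=N^+(b)$. These sets are disjoint and have the required sizes. They omit $O(\xi)k$ vertices, which we set aside and place arbitrarily at the end.

*Step 4: the palettes.* Let $y\in V_2$. Since $N(y)$ is disjoint from $V_2$, (5) shows that $p(y)=O(\xi)$ and that $N(y)$ contains all but $O(\xi)k$ vertices of $V_1\cup V_3$.

Take any $x\in N(y)\cap V_1$ and $z\in N(y)\cap V_3$. We have $x\Rightarrow b\Rightarrow z$, so either of $y<x$ and $z<y$ would contradict Lemma 4.2(i). Therefore $x\Rightarrow y\Rightarrow z$. This accounts for all but $O(\xi)k^2$ pairs between $V_2$ and $V_1\cup V_3$. It also shows that any two vertices of $V_2$ have a common in-neighbour, so their palette is permitted by Lemma 4.2(ii).

By averaging, all but $O(\xi)k$ vertices $u\in V_1\cup V_3$ satisfy $|N(u)\cap V_2|\ge\frac34|V_2|$. Let $u,v$ be two that do. Then $N(u)\cap N(v)$ contains at least half of $V_2$. It therefore contains a pair in $V_2$ that is not thin, and whose palette is thus $\{0,\leftrightarrow\}$.

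By Lemma 4.2(ii) and (iii), $\Lambda(u,v)\subseteq\{0\}$ if $u,v\in V_1$, and $\Lambda(u,v)\subseteq\{\leftrightarrow\}$ if $u,v\in V_3$. If $u\in V_1$ and $v\in V_3$, then $u\Rightarrow y\Rightarrow v$ for some $y$. In that case $u<v$, and (F1) and (F4) give $\Lambda(u,v)\subseteq\{0,\to\}$. This proves (b). □

**Lemma 4.4** *Let $\xi>0$ be sufficiently small and let $k\ge k_0(\xi)$. An admissible template on $k$ vertices with $W\ge(\lambda/2-\xi^2/4)k^2$ satisfies conclusion (b) of Lemma 4.3.*

**Proof:** Apply Lemma 4.3(a) with $1/k$ in place of $\xi$. Whether or not its hypothesis holds, every large admissible template has a vertex with $w(v)\le\lambda+O(1/k)$. Deleting such vertices in turn shows that every admissible template satisfies

$$W\le\lambda k^2/2+O(k).\tag{8}$$

In the given template, repeatedly delete a vertex with $w(v)<\lambda-\xi$, computing $w$ in the current template. Suppose that $\lceil\xi k\rceil$ deletions are possible, leaving $k'$ vertices. Since $k^2-k'^2\ge\xi k^2$, the remaining weight is at least

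$$\Big(\frac\lambda2-\frac{\xi^2}4\Big)k^2-(\lambda-\xi)\frac{k^2-k'^2}{2}-O(k)\ \ge\ \frac{\lambda k'^2}{2}+\frac{\xi^2k^2}{4}-O(k).$$

This contradicts (8) for large $k$. So the process stops earlier, and Lemma 4.3 applies to what remains. The deleted vertices may be placed in any layer. □

### 4.2 Graphs with no good layering

Fix a small $\gamma>0$ and put $\ell=\lceil\gamma n\rceil$. A layering of a mixed graph is *$\ell$-mixing* if the following holds. For all $i,j$ and all disjoint $X\subseteq V_i$, $Y\subseteq V_j$ of size at least $\ell$, every permitted type occurs on at least a quarter of the pairs in $X\times Y$. This property passes to induced subgraphs. A layering is *good* if it is $\gamma$-balanced and $\ell$-mixing.

**Lemma 4.5** *For each $\gamma>0$ there is $\delta>0$ such that, for large $n$, at most $2^{(c-\delta)n^2}$ MAGs on $\{1,\dots,n\}$ have no good layering.*

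The proof uses Szemerédi's regularity lemma for several colours, started from a given partition, and the accompanying embedding lemma (see Komlós and Simonovits, 1996). In an *equipartition* the sizes of the parts differ by at most one. A pair of parts is *$\eta$-regular* in a colour if the density of that colour changes by at most $\eta$ on passing to subsets of relative size at least $\eta$.

*Regularity.* Given $\eta>0$ and $t$, there is $K$ with the following property. For every four-colouring of the pairs of a sufficiently large set, every equipartition into $t$ parts can be refined to an equipartition into $k\le K$ parts in which all but $\eta k^2$ pairs of parts are $\eta$-regular in every colour.

*Embedding.* Given $\beta>0$, let $\eta$ be sufficiently small and the parts sufficiently large. Take at most four parts. For some of the pairs among them, prescribe a colour in which that pair is $\eta$-regular with density at least $\beta$. Then one vertex can be chosen from each part so that all the prescribed colours occur.

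**Proof:** Choose $\varepsilon,\xi,\beta,\eta$ in that order, each sufficiently small in terms of $\gamma$ and its predecessors. Take $t\ge\max(1/\beta,k_0(\xi))$.

*Step 1: the template of a MAG.* Order the vertices of a MAG $\mathcal G$ so that directed edges point forward, and cut the order into $t$ nearly equal intervals. Colour each pair by $0$, $\to$, $\leftrightarrow$ or $-$, and refine the intervals by the regularity lemma. Order the resulting $k$ parts consistently with the intervals.

A pair of parts receives the empty palette if it lies within one interval or fails to be $\eta$-regular in some colour. Otherwise its palette consists of the colours of density at least $\beta$. The embedding lemma excludes (F1)–(F4). If a palette contained $-$ together with $\to$ or $\leftrightarrow$, regularity would give a vertex of the later part meeting both an undirected edge and an arrowhead. So the template is admissible.

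Call a pair of vertices *exceptional* if it lies within one part or its colour is not in the corresponding palette. There are at most $(1/t+2\eta+2\beta)n^2\le5\beta n^2$ such pairs.

*Step 2: templates of small weight.* The order, partition and template can be chosen in $2^{O(n\log n)}$ ways. The exceptional pairs and their colours can be chosen in $2^{o_\beta(1)n^2}$ ways. By (4), the other pairs can be coloured in at most $2^{(1/2+W/k^2)n^2+O(n)}$ ways. Hence at most $2^{(c-\xi^2/8)n^2}$ MAGs have a template with $W<(\lambda/2-\xi^2/4)k^2$.

For any other MAG, apply Lemma 4.4 and put each vertex in the layer of its part. This gives an $\varepsilon$-balanced layering in which at most $\varepsilon n^2$ pairs have a type that is not permitted.

*Step 3: mixing.* Suppose that this layering is not $\ell$-mixing. Change the offending pairs to permitted types, obtaining a three-layered graph $\mathcal G_0$. We may assume that $\varepsilon\le\gamma^2/20$. Then, for some $X,Y$ as in the definition of mixing, a permitted type occurs on fewer than $0.3|X||Y|$ pairs of $X\times Y$ in $\mathcal G_0$.

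When permitted types are chosen independently and uniformly, each has probability at least $1/3$. By Hoeffding's inequality and a union bound, there are at most $3^{n+1}e^{-\gamma^2n^2/450}\,T_n$ possibilities for $\mathcal G_0$ and its layering. Each arises from at most $2^{o_\varepsilon(1)n^2}$ graphs $\mathcal G$. Since $\varepsilon$ is small in terms of $\gamma$, Lemma 3.2 completes the proof. □

From now on $\gamma$ is small enough that each layer of a good layering has at least $30\ell$ vertices. The next lemma shows that a graph nearly determines its mixing layerings.

**Lemma 4.6** *A MAG on at most $n$ vertices has at most $2^{o_\gamma(1)n}$ layerings that are $\ell$-mixing and have all layers of size at least $2\ell$.*

**Proof:** Fix an order in which directed edges point forward. For $i<j$ there is a directed edge from one of the last $\ell$ vertices of $V_i$ to one of the first $\ell$ vertices of $V_j$. So, after removing the first and last $\ell$ vertices of each layer, $V_1$ precedes $V_2$, and $V_2$ precedes $V_3$. The layering is therefore determined by $6\ell$ vertices, their layers, and two cut points. □

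### 4.3 Graphs containing a vertex that fits no layer

Consider a MAG with a good layering, and a vertex $v$. Divide $V_j\setminus\{v\}$ into five *classes*:

- $\mathrm{pa}_j$, the vertices $z$ with $z\to v$;
- $\mathrm{ch}_j$, those with $v\to z$;
- $\mathrm{sp}_j$, those with $z\leftrightarrow v$ (the spouses of $v$);
- $\mathrm{ne}_j$, those with $z-v$;
- $\mathrm{no}_j$, those not adjacent to $v$.

A class is *large* if it has at least $4\ell$ members. Let $s_j$ be the number of large classes in $V_j$. We say that $v$ *fits* layer $i$ if the type of every large class would be permitted were $v$ placed in $V_i$.

**Lemma 4.7** *No class $\mathrm{ne}_j$ is large, and each $s_j\le3$. If $v$ fits no layer, then $s_2\le2$ and $\min(s_1,s_3)\le2$.*

**Proof:** By mixing, any $\ell$ vertices of a layer include one with a spouse in $V_2$. So $\mathrm{ne}_j$ is not large, by (F4).

Mixing also has the following consequence.

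$(*)$ Let $i\ne j$, let $Y\subseteq V_j$ have at least $\ell$ members, and fix a type permitted between $V_i$ and $V_j$. Fewer than $\ell$ vertices of $V_i$ have this type with fewer than $|Y|/4$ members of $Y$.

We derive four restrictions.

(A) *For $i<j$, none of the pairs $(\mathrm{ch}_i,\mathrm{pa}_j)$, $(\mathrm{ch}_i,\mathrm{sp}_j)$, $(\mathrm{sp}_i,\mathrm{pa}_j)$ consists of two large classes.* Otherwise there is a directed edge from the first class to the second. Together with $v$ it forms a directed cycle or (F1).

(B) *If $|i-j|\le1$, then $\mathrm{pa}_i$ and $\mathrm{ch}_j$ are not both large.* Suppose that they are. Unless $i=j=1$, there is a bidirected edge between them, which gives (F1). If $i=j=1$, then by $(*)$ some $z\in V_2\setminus\{v\}$ has a spouse $x\in\mathrm{pa}_1$ and a parent $y\in\mathrm{ch}_1$. The path $x\to v\to y\to z$ gives (F2).

(C) *The classes $\mathrm{sp}_1,\mathrm{sp}_2,\mathrm{ch}_2$ are not all large.* Otherwise, by $(*)$, some $x\in\mathrm{sp}_1$ has at least $\ell$ children in $\mathrm{sp}_2$ and at least $\ell$ spouses in $\mathrm{ch}_2$. By mixing, one such child $y$ and one such spouse $y'$ are non-adjacent. Then $y\leftrightarrow v\leftrightarrow x\leftrightarrow y'$ gives (F3).

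(D) *The classes $\mathrm{no}_3,\mathrm{sp}_2,\mathrm{pa}_2$ are not all large.* Otherwise some $z\in\mathrm{no}_3$ has at least $\ell$ parents in $\mathrm{sp}_2$ and at least $\ell$ spouses in $\mathrm{pa}_2$. One such parent $y$ and one such spouse $y'$ satisfy $y\leftrightarrow y'$. Then $v\leftrightarrow y\leftrightarrow y'\leftrightarrow z$ gives (F3).

By (B), $s_j\le3$. If $s_j=3$, the large classes in $V_j$ are $\mathrm{no}_j$, $\mathrm{sp}_j$, and one of $\mathrm{pa}_j,\mathrm{ch}_j$. It remains to show that $v$ fits a layer in each of three cases.

- If $s_2=3$ and $\mathrm{ch}_2$ is large, then (A) excludes $\mathrm{ch}_1,\mathrm{pa}_3,\mathrm{sp}_3$, (B) excludes $\mathrm{pa}_1$, and (C) excludes $\mathrm{sp}_1$. So $v$ fits layer 1.
- If $s_2=3$ and $\mathrm{pa}_2$ is large, then (A) excludes $\mathrm{ch}_1,\mathrm{sp}_1,\mathrm{pa}_3$, (B) excludes $\mathrm{ch}_3$, and (D) excludes $\mathrm{no}_3$. So $v$ fits layer 3.
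- If $s_1=s_3=3$, then $\mathrm{sp}_1$ and $\mathrm{sp}_3$ are large, and (A) excludes $\mathrm{ch}_1,\mathrm{ch}_2,\mathrm{pa}_2,\mathrm{pa}_3$. So $v$ fits layer 2. □

**Lemma 4.8** *At most $M_{n-1}\,2^{(2c-\lambda/2+o_\gamma(1))n}$ MAGs on $\{1,\dots,n\}$ have a good layering in which some vertex fits no layer.*

**Proof:** Choose the vertex $v$ and the MAG on the other vertices, in $nM_{n-1}$ ways. Next choose the layering of those vertices, which classes are large, and the members of the remaining classes. The remaining classes contain at most $60\ell$ vertices in all, so by Lemma 4.6 these choices number $2^{o_\gamma(1)n}$. By Lemma 4.7, the types of the other pairs containing $v$ can be chosen in at most

$$2^n(3/2)^{(\rho/2+\gamma)n}=2^{(1+\lambda/2+g\gamma)n}$$

ways. Finally, $1+\lambda/2=2c-\lambda/2$. □

### 4.4 Graphs in which every vertex fits a layer

**Lemma 4.9** *At most $M_{n-2}\,2^{(4c-0.029+o_\gamma(1))n}$ MAGs on $\{1,\dots,n\}$ are not three-layered but have a good layering in which every vertex fits a layer.*

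**Proof:** Assign to each vertex a layer that it fits. Since the graph is not three-layered, there are vertices $u,v$, assigned to layers $i,j$, whose type is not permitted between those layers. We continue to write $V_1,V_2,V_3$ for the original good layering.

Apart from at most $120\ell$ exceptions, each other vertex $z\in V_h$ has one of $r_{ih}r_{jh}$ permitted combinations of types with $u$ and $v$. We claim that, for some $h$, one of these combinations is taken by fewer than $\ell$ vertices of $V_h$. In the following cases the combination shown cannot occur at all in an ancestral graph.

| Type of the pair | Layers | $h$ | Combination |
|---|---|---|---|
| $u-v$ | any | 2 | $u\leftrightarrow z\leftrightarrow v$ |
| $u\to v$ | $j=1$ | 2 | $v\to z\leftrightarrow u$ |
| $u\to v$ | $i=3$ | 2 | $v\leftrightarrow z\to u$ |
| $u\to v$ | $i=j=2$ | 3 | $v\to z\leftrightarrow u$ |
| $u\leftrightarrow v$ | $i=1,\ j=3$ | 2 | $u\to z\to v$ |

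Up to interchanging $u$ and $v$, two cases remain. In both we take $h=2$.

If $i=j=1$ and $u\leftrightarrow v$, consider the sets $\{z\in V_2: v\to z\leftrightarrow u\}$ and $\{z\in V_2:u\to z\leftrightarrow v\}$. If both had at least $\ell$ members, mixing would give a non-adjacent pair between them, and hence (F3).

If $i=j=3$ and $u,v$ are non-adjacent, consider $\{z\in V_2:u\leftrightarrow z\to v\}$ and $\{z\in V_2:v\leftrightarrow z\to u\}$. If both had at least $\ell$ members, mixing would give a bidirected edge between them, and again (F3). This proves the claim.

Now choose $u,v$ and the MAG on the other vertices, in at most $n^2M_{n-2}$ ways. Then choose $i,j,h$, the type of the pair, the rare combination, and the layering of the other vertices. Choose also the at most $121\ell$ vertices whose combination is rare or not permitted, together with their combinations. By Lemma 4.6, these further choices number $2^{o_\gamma(1)n}$.

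Removing one of at most nine combinations multiplies their number by at most $8/9$. By (2), the remaining types can therefore be chosen in at most $2^{(4c+O(\gamma))n}(8/9)^{\rho n/2}$ ways. The lemma follows because $(\rho/2)\log(9/8)>0.029$. □

**Proof of Lemma 4.1:** There are at most $T_n$ three-layered graphs. Every other MAG is counted in Lemma 4.5, 4.8 or 4.9. For a sufficiently small fixed $\gamma$ and all large $n$, we thus have

$$M_n\le T_n+2^{(c-\delta)n^2}+M_{n-1}2^{(2c-0.025)n}+M_{n-2}2^{(4c-0.025)n}.$$

Put $\mu_n=M_n/T_n$. By Lemma 3.2, for large $n$,

$$\mu_n\le1+2^{-n/50}(1+\mu_{n-1}+\mu_{n-2}).$$

Induction shows that $\mu_n$ is bounded. The same inequality then gives $\mu_n\le1+O(2^{-n/50})$. □

### 4.5 The number and structure of the models

Combining the two bounds gives the main theorem.

**Theorem 4.10** *The number $I_n$ of independence models on $\{1,\dots,n\}$ of the form $\mathfrak I(\mathcal D)[^S_L$, and the number $M_n$ of MAGs on this set, satisfy*

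$$I_n=(1+O(2^{-n/50}))\,T_n,\qquad M_n=(1+O(2^{-n/50}))\,T_n.$$

*In particular, both are $2^{cn^2+O(n)}$, where $c=\frac12+\frac{g^2}{4g+1}$.*

*For each fixed $\varepsilon>0$, all but a fraction $O(2^{-n/50})$ of the MAGs have both of the following properties:*

(i) *they are three-layered with respect to a unique layering, this layering is $\varepsilon$-balanced, and they are rich;*

(ii) *they are Markov equivalent to no other MAG.*

*All but a fraction $O(2^{-n/50})$ of the models are represented by such a graph.*

**Proof:** By (M2), the models in question are those of MAGs. Theorem 3.4 provides $(1-O(2^{-n/50}))T_n$ graphs satisfying (i) and (ii), and their models are distinct. Lemma 4.1 and the inequality $I_n\le M_n$ give the rest. □

**Corollary 4.11** *Among the $I_n$ models:*

(i) *all but a fraction $O(2^{-n/50})$ have the property that, in every representation $\mathfrak I(\mathcal D)[^S_L$, no observed vertex is an ancestor of $S$ and the ancestor relation among the observed vertices is the same;*

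(ii) *the fraction that are chain graph models, under the Lauritzen–Wermuth–Frydenberg Markov property, is $2^{-\lambda n^2/2+O(n\log n)}$;*

(iii) *the fraction that have no representation with $S=\emptyset$ is $2^{-(4\lambda+o(1))n}$.*

**Proof:** (i) Let the model be that of a rich graph $\mathcal G$. Then $\mathcal G$ is the MAG associated with every representation. Each vertex meets an arrowhead, so by (M2) none is an ancestor of $S$. Hence $u\to v$ in $\mathcal G$ implies $u\in\mathrm{an}_{\mathcal D}(v)$.

Conversely, a directed path in $\mathcal D$ between observed vertices avoids $S$. Successive observed vertices on it cannot be separated, so they are adjacent in $\mathcal G$. By (M2), these edges are directed along the path. Thus the ancestor relation is that of $\mathcal G$.

(ii) Richardson (2001, Theorem 4.8) proved that a chain graph model has the form $\mathfrak I(\mathcal D)[^S_L$ exactly when it is the model of a recursive causal graph. This is a chain graph in which no arrowhead meets an undirected edge. There are at most $2^n n!\,2^{\binom n2}$ such graphs, and the undirected graphs alone give $2^{\binom n2}$ distinct models. Now divide by $I_n$.

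(iii) For the lower bound, take a rich graph on $\{1,\dots,n-4\}$. Add a chordless undirected cycle on the other four vertices, and any set of directed edges from the new vertices to the old ones. The result is ancestral. Every vertex of an inducing path between non-adjacent vertices meets an arrowhead, so such a path would lie in the old graph. Hence the result is a MAG.

By (M3) and Lemma 3.3, this construction gives $(1-o(1))\,T_{n-4}2^{4(n-4)}$ distinct models. If one of them had a representation with $S=\emptyset$, the associated MAG would have an arrowhead on every edge of the cycle and no collider on the cycle. It would then contain a directed cycle. (Richardson, 2001, uses chordless cycles in the same way.) Since $8c=4+4\lambda$, the lower bound follows from (3).

For the upper bound, let $U$ be the set of endpoints of undirected edges in a MAG $\mathcal G$. If $U$ is empty, (M2) gives a representation with $S=\emptyset$. If $0<|U|\le3$, order $U$ so that its first vertex is adjacent to the others, and direct the edges within $U$ accordingly. All edges between $U$ and its complement point away from $U$. So the new graph $\mathcal G'$ is ancestral, and vertices outside $U$ keep their descendants.

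The only possible new collider on a path is a segment $x\to z\leftarrow y$, where $U=\{x,y,z\}$ is a triangle. In either graph, replacing the segment $\langle x,z,y\rangle$ of an m-connecting path by the edge between $x$ and $y$ leaves the path m-connecting. Thus $\mathcal G'$ is a MAG equivalent to $\mathcal G$, and again no selection is needed.

It remains to count MAGs with $|U|\ge4$. By Lemma 4.5 we may assume that there is a good layering. By Lemma 4.7, each vertex of $U$ then has fewer than $12\ell$ undirected edges. Every other vertex is either its child or not adjacent to it. Deleting four vertices of $U$ bounds the count by $M_{n-4}2^{(4+o_\gamma(1))n}$. Apply (3) and Theorem 4.10, and let $\gamma\to0$. □

## 5 Discussion

Maximality is responsible for both the constant $c$ and the three layers. Without it one may take two nearly equal layers, allow $0$ or $\leftrightarrow$ within each, and allow $0$, $\to$ or $\leftrightarrow$ between them. This gives $6^{n^2/4-O(n)}$ ancestral graphs. Since $\frac14\log6=0.646\ldots$ exceeds $c$, almost no ancestral graph is maximal. To avoid (F3), one of two such layers must give up its internal choices. Dividing that layer into two halves, one above and one below the other layer, halves the loss.

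Theorem 4.10 also yields a sampler. Choose layer sizes with probabilities proportional to the terms of $T_n$, assign the vertices at random, and choose permitted types independently and uniformly. The resulting graph, and its independence model, are each within total variation distance $O(2^{-n/50})$ of uniform.

Two limitations should be noted. The implied constants come from the regularity lemma, so the theorem gives no useful guarantee for moderate $n$. In addition, uniform counting is dominated by dense graphs, and our results do not describe sparse MAGs. It would be interesting to know how the layers, and the size of a typical equivalence class, change when the edge density is prescribed.
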